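# An optimal confidence bound for kernel PCA with the Nyström method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel PCA with the Nyström method seeks principal components in the span of $m$ out of $n$ data points. We ask how precisely the resulting loss in reconstruction error can be determined without reading the whole dataset. Hallgren (2021) stated a confidence bound for this loss for zero-mean data. That bound fails as stated, and once repaired it needs eigengaps and is of order $1/m$ however small the loss is. We give a bound for centred kernel PCA that is computed from the subset in $\mathcal O(m^3)$ time and is valid for every dataset. With a small fraction of additional points it becomes a two-sided interval that determines the loss up to a factor close to one plus a remainder. For a fixed eigengap the remainder is $\mathcal O(\sqrt N/m^2)$, where $N\le m$ is an effective dimension, and hence at most $\mathcal O(m^{-3/2})$. We prove that its dependence on $m$, $N$ and the eigengap is optimal among all confidence bounds.

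**Keywords:** Kernel PCA, Nyström method, confidence interval, U-statistics, minimax lower bound

## 1. Introduction

Kernel PCA (Schölkopf et al., 1998) finds non-linear directions of variation by diagonalizing an $n\times n$ kernel matrix, which is too costly for large datasets. The Nyström method (Williams and Seeger, 2001) restricts the components to the span of $m$ data points and reduces the cost to $\mathcal O(nm^2)$. The price is the *loss*

$$\Delta_d=R_n(\widetilde V_d)-R_n(\hat V_d),$$

where $R_n$ is the empirical reconstruction error, and $\widetilde V_d$ and $\hat V_d$ are the $d$-dimensional subspaces found by the Nyström method and the full method.

Computing $\Delta_d$ requires the eigenvalues one set out to avoid. Hallgren (2021, Theorem 3) therefore proposed a confidence bound that uses only the subset. It assumes zero mean in feature space, which excludes the Gaussian kernel, and it is informative only if the leading eigenvalues are well separated. We show in Section 4 that it also lacks the stated coverage.

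In this paper we construct a valid bound without these restrictions and determine how tight such a bound can be. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the centred covariance operator of the dataset, let $\gamma=\lambda_d-\lambda_{d+1}$, and let $2b$ bound the squared distances between feature vectors. Define

$$N_m=\sum_j\frac{m\lambda_j}{m\lambda_j+b},\qquad \Gamma=\frac{b^2}{\lambda_d\,m^2}\left(\sqrt{N_m}+N_m\Big(1\wedge\frac{b^2}{m\gamma^2}\Big)\right).\tag{1}$$

From a uniform subset and $\alpha m$ further points, for any fixed $\alpha\in(0,\frac12]$, we compute numbers $L_d$ and $U_d$ such that with high probability

$$L_d\le\Delta_d\le U_d\qquad\text{and}\qquad \big(\sqrt{U_d}-\sqrt{L_d}\big)^2=\mathcal O(\Gamma).$$

The first statement holds for every dataset, and the second once $\lambda_d$ exceeds a multiple of $b/\sqrt m$. The procedure is not told $\lambda_d$, $\gamma$ or $N_m$. Both endpoints are thus asymptotically equal to the loss whenever $\Delta_d\gg\Gamma$. If the $\alpha m$ points are taken from within the subset, then $U_d$ is an upper confidence bound that needs no other data.

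Our contributions are:

1. A counterexample to the existing confidence bound.
2. A confidence bound for centred Nyström kernel PCA that uses only the subset and needs no eigengap.
3. A two-sided interval, valid for any rule for selecting the subset, with remainder $\mathcal O(\Gamma)$ under uniform sampling.
4. A lower bound of order $\Gamma$ for all confidence bounds.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 examines the existing bounds, Section 5 presents the new one, and Section 6 gives the lower bound. Section 7 applies the results to the choice of $m$, and Section 8 concludes. The proofs are collected in the appendix.

**Notation.** We write $u\otimes v$ for the operator $f\mapsto\langle v,f\rangle u$. The norm $\|\cdot\|$ is the vector or operator norm, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. The symbols $\wedge$ and $\vee$ denote minimum and maximum, $x_+=x\vee0$, and $1/0=\infty$. By $x\lesssim y$ we mean $x\le cy$ for a numerical constant $c$.

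## 2. Previous work

The closest work is Hallgren (2021), which derived the centred method and posed the problem studied here. We use two steps from that paper: the bound on the loss by the projection errors of the full principal components, and the factor $\sqrt2$ for differences of positive operators.

Sterge et al. (2020) bounded the true reconstruction error of uncentred Nyström kernel PCA, and Sterge and Sriperumbudur (2021) treated the centred case using pairwise differences of feature vectors. Their bounds involve unknown population quantities. The column sampling argument of Frieze et al. (2004) gives a worst-case bound of order $d/m$ on the loss. None of these bounds tells the user whether the subset at hand did better than the guarantee.

Among data-driven methods, Lopes et al. (2020) bootstrap the error of a sketched singular value decomposition. Epperly and Tropp (2024) and Liu and Qu (2026) estimate or certify the Frobenius error of a low-rank approximation using products with the full matrix. Martinez-Taboada and Ramdas (2026) give an empirical confidence ball for the covariance operator, which certifies the excess error of kernel PCA at the square-root rate.

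The loss is a sum of Rayleigh–Ritz eigenvalue errors. Comparing such errors with projection errors is classical (Babuška and Osborn, 1989; Knyazev and Argentati, 2010), and Schreiber (2026) has a related comparison for the Nyström trace error. Our Lemma 1 is of this kind, and its proof uses the curvature inequality of Vu and Lei (2013).

Estimating a squared error on a second sample is the method of Robins and van der Vaart (2006) for adaptive confidence sets. That a norm can be estimated more accurately than the vector itself is known from signal detection (Baraud, 2002; Blanchard and Fermanian, 2021). We take medians of U-statistics as in Joly and Lugosi (2016). Lemma 3 combines the exchangeability argument of Mourtada and Rosasco (2022) with sampling in two rounds, in the spirit of Deshpande et al. (2006). Part of our lower bound uses random signs as in Paninski (2008).

The table compares the bounds on the loss that can be computed from the subset. The last column treats $b$, $d$ and the eigengaps as fixed and positive.

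| | Centred data | Converges without eigengaps | Size of the bound |
|---|---|---|---|
| This paper | yes | yes | loss of the first $(1-\alpha)m$ points $+\sqrt{N_m}/m^2$ |
| Hallgren (2021), repaired | no | no | $1/m$ |
| Frieze et al. (2004), adapted in Section 4 | yes | yes | $1/m$ |

## 3. Background

Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$, and let $z_i=k(x_i,\cdot)$. We assume that a constant $b>0$ is known such that $\|z_i-z_r\|^2\le2b$ for all $i,r$. If $B=\sup_xk(x,x)$, one can take $b=2B$, or $b=B$ when $k\ge0$.

The dataset is fixed and probabilities refer to the subsampling, except in Proposition 1 and Section 6. We may therefore work in a finite-dimensional space, which we take to have dimension greater than $d$.

With $\bar z$ the mean of the $z_i$, put

$$C=\frac1n\sum_{i=1}^n(z_i-\bar z)\otimes(z_i-\bar z)=\sum_j\lambda_j\,\phi_j\otimes\phi_j,$$

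where $\{\phi_j\}$ is an orthonormal basis. The reconstruction error of a subspace $V$ with projection $P_V$ is $R_n(V)=\operatorname{Tr}((I-P_V)C)$. For a subspace $\mathcal G$ with projection $P$, the loss from restricting PCA to $\mathcal G$ is

$$\Delta_d(\mathcal G)=\min_{V\subset\mathcal G,\ \dim V\le d}R_n(V)-\min_{\dim V\le d}R_n(V)=\sum_{j\le d}\big(\lambda_j-\lambda_j(PCP)\big).$$

It can only decrease when $\mathcal G$ is enlarged. We also write

$$Q=I-P,\qquad\tau=\|QC\|_{\rm HS},\qquad T=\sum_{j\le d}\lambda_j\|Q\phi_j\|^2.$$

To describe uniform subsampling, put the data in uniformly random order and let $\mathcal H_t=\operatorname{span}\{z_1,\dots,z_t\}$. Nyström kernel PCA minimizes $R_n$ within $\mathcal H_m$, so

$$R_n(\widetilde V_d)-R_n(\hat V_d)=\Delta_d(\mathcal H_m).$$

For i.i.d. data the given order may be used, by conditioning on the unordered sample.

If $i$ and $r$ are independent uniform indices, we call $y=(z_i-z_r)/\sqrt2$ a *random difference*. It satisfies

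$$\|y\|^2\le b,\qquad\mathbb E[y\otimes y]=C.$$

In particular $\Delta_d(\mathcal G)\le\operatorname{Tr}C\le b$ and $N_m\le m$.

Independent uniform draws can be produced from the random order by the following *resampling scheme*. If $t$ points have been read so far, then with probability $t/n$ return one of them uniformly, and otherwise read and return the next point. Given everything read and returned before, each of the $n$ points is returned with probability $1/n$. If the scheme starts after $\ell$ points have been read, its first $s$ draws are therefore i.i.d. uniform, independent of $\mathcal H_\ell$, and contained in the first $\ell+s$ points.

## 4. Prelude: The existing bounds

Let $\hat\lambda^m_j$ be the eigenvalues of $\frac1mK_{mm}$, where $K_{mm}$ is the kernel matrix of the subset. For $d=1$ and i.i.d. zero-mean features, Theorem 3 of Hallgren (2021) asserts that with probability at least $1-2e^{-\delta}$

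$$\Delta_1(\mathcal H_m)\le(\hat\lambda_1^m+D)\left(1\wedge\frac{4D^2}{(\hat\lambda_1^m-\hat\lambda_2^m)^2}\right),\qquad D=\frac{2B\sqrt{\delta(n-m)}}{n}.\tag{2}$$

**Proposition 1.** *There is a bounded kernel and a distribution with zero mean in feature space such that, for all fixed $m\ge2$ and $\delta>0$, the probability of (2) tends to $0$ as $n\to\infty$. This holds whether or not the data are centred.*

The proof of (2) applies Hoeffding's inequality to the variables $z_i\otimes z_i-C_m$, $i>m$, where $C_m$ is the second moment operator of the subset. These variables all contain $C_m$, and they do not have mean zero given $C_m$. For $n\ge2m$ the correct order of $D$ is $B\sqrt{\delta/m}$. With this repair the bound has order $1/m$ when the eigenvalues are separated, and it does not tend to zero when $\lambda_1=\lambda_2$.

The order $1/m$ is in fact available without gaps or zero mean, by the argument of Frieze et al. (2004). Let $s_i=\sum_j\lambda_j^{-1/2}\langle z_i-\bar z,\phi_j\rangle\phi_j$, summed over the $j\le d$ with $\lambda_j>0$, and let $M=\frac1n\sum_iz_i\otimes s_i$. For $\mathcal G=\mathcal H_m$ we have $T=\|QM\|_{\rm HS}^2$, and $Q$ annihilates the subset. Since $\Delta_d\le T$ by Lemma 1, and $\frac1n\sum_i\|s_i\|^2\le d$,

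$$\mathbb E\,\Delta_d(\mathcal H_m)\le\mathbb E\Big\|M-\frac1m\sum_{i\le m}z_i\otimes s_i\Big\|_{\rm HS}^2\le\frac{Bd}m.\tag{3}$$

The task for a data-dependent bound is thus to go below $1/m$ when the loss does.

## 5. Statistical accuracy of Nyström kernel PCA

Fix a subspace $\mathcal G$, which may depend on the dataset in any way, and fix $\delta\ge1$. Take $4h$ uniform draws, independent of each other and of $\mathcal G$, and pair them into random differences $y_1,\dots,y_{2h}$. Let $g$ be the smallest odd integer with $g\ge2\delta$, and assume that $q:=\lfloor h/g\rfloor\ge2$.

The first half of the differences gives

$$\hat C=\frac1h\sum_{i\le h}y_i\otimes y_i=\sum_j\hat\lambda_j\,\hat\phi_j\otimes\hat\phi_j,\qquad\hat\lambda_1\ge\hat\lambda_2\ge\dots$$

From the second half form $g$ disjoint blocks $\mathcal B_1,\dots,\mathcal B_g$ of size $q$. For a positive semi-definite operator $A$ we estimate $\|QCA\|_{\rm HS}$ by

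$$\hat t(A)=\operatorname*{median}_{1\le v\le g}\left(\frac1{q(q-1)}\sum_{i,r\in\mathcal B_v,\ i\ne r}\langle y_i,Qy_r\rangle\langle Ay_i,Ay_r\rangle\right)_+^{1/2}.$$

**Theorem 1 (Confidence bound).** *Define*

$$\eta=\frac{b(1+\sqrt\delta)}{\sqrt h},\qquad\nu=\frac{40b}{q-1},\qquad\bar\tau=2\hat t(I)+\nu,$$

$$\underline\lambda=\hat\lambda_d-\eta,\qquad\underline\gamma=(\hat\lambda_d-\hat\lambda_{d+1}-2\eta)_+,\qquad\theta=\frac{\eta}{\eta\vee\underline\gamma}.$$

*If $\underline\lambda\le0$, set $L_d=0$ and $U_d=\sqrt d\,\bar\tau$. Otherwise set*

$$\hat A=\sum_{j\le d}\hat\lambda_j^{-1/2}\hat\phi_j\otimes\hat\phi_j,\qquad\rho=\frac{\sqrt{\nu\bar\tau}+\theta\bar\tau}{\sqrt{\underline\lambda}},$$

$$L_d=\frac{\underline\gamma}{\underline\gamma+\bar\tau}\big(\hat t(\hat A)-\rho\big)_+^2,\qquad U_d=\big(\hat t(\hat A)+\rho\big)^2\wedge\sqrt d\,\bar\tau.$$

*Then, for every dataset, with probability at least $1-3e^{-\delta}$*

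$$L_d\le\Delta_d(\mathcal G)\le U_d.$$

The subspace may be spanned by uniformly sampled points, by points chosen through leverage scores, or by cluster centres. Only one of the three events in the proof depends on $d$, so the intervals for $p$ different dimensions hold together with probability at least $1-(p+2)e^{-\delta}$.

All quantities are computed from kernel values. Suppose $\mathcal G$ is spanned by $\ell$ points with kernel matrix $K_{\ell\ell}$, and let $\kappa(x)$ be the vector of kernel values between $x$ and these points. Then

$$\langle z_i,Qz_r\rangle=k(x_i,x_r)-\kappa(x_i)^TK_{\ell\ell}^+\,\kappa(x_r).$$

If $(\hat\lambda_j,u_j)$ are the eigenpairs of the matrix $\frac1h(\langle y_i,y_r\rangle)_{i,r\le h}$ and $\hat\lambda_j>0$, then $\hat\phi_j=(h\hat\lambda_j)^{-1/2}\sum_{i\le h}(u_j)_i\,y_i$. For $\ell,h\le m$ the computation takes $\mathcal O(m^3)$ time and $\mathcal O(m^2)$ memory, whatever the value of $n$.

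The next theorem shows that the interval is short under uniform sampling.

**Theorem 2 (Tightness).** *Let $0<\alpha\le\frac12$, $h=\lfloor\alpha m/4\rfloor$ and $\mathcal G=\mathcal H_\ell$ with $m/2\le\ell\le m$. Assume that $q\ge2$ and $\lambda_d\ge3\eta$. Then with probability at least $1-4e^{-\delta}$ we have $L_d\le\Delta_d(\mathcal H_\ell)\le U_d$ and*

$$\big(\sqrt{U_d}-\sqrt{L_d}\big)^2\le c_0(\delta/\alpha)^4\,\Gamma,$$

*where $c_0$ is a numerical constant and $\Gamma$ is given by (1). On the same event, for every $\zeta>0$,*

$$U_d\le(1+\zeta)\,\Delta_d(\mathcal H_\ell)+(1+\zeta^{-1})\,c_0(\delta/\alpha)^4\,\Gamma.\tag{4}$$

Taking $\ell=m$ gives the two-sided interval for $R_n(\widetilde V_d)-R_n(\hat V_d)$ described in the introduction. Ties among $\lambda_1,\dots,\lambda_d$ play no role. For fixed $b$ and $\lambda_d>0$, the remainder $\Gamma$ is at most of the following order.

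| Spectrum | Fixed gap $\gamma>0$ | No gap |
|---|---|---|
| arbitrary | $m^{-3/2}$ | $m^{-1}$ |
| $\lambda_j=\mathcal O(j^{-a})$, $a>1$ | $m^{-2+1/(2a)}$ | $m^{-2+1/a}$ |
| $\lambda_j=\mathcal O(e^{-aj})$, $a>0$ | $m^{-2}\sqrt{\log m}$ | $m^{-2}\log m$ |

### Proof outline

1. The loss lies between $T\gamma/(\gamma+\tau)$ and $T$. Moreover $T=\|QCA\|_{\rm HS}^2$ for $A=\sum_{j\le d}\lambda_j^{-1/2}\phi_j\otimes\phi_j$.
2. The operator $QCA$ is the mean of $Qy\otimes Ay$, and $\hat t(A)$ estimates its norm to within $\|A\|\sqrt{\nu\tau}$.
3. The unknown $\tau$ in this error is itself the norm estimated when $A=I$. Solving the resulting inequality gives $\tau\le\bar\tau$, so no separate variance estimate is needed.
4. Replacing $A$ by $\hat A$ costs $\tau\|A-\hat A\|$. The slow error of the estimated eigenvectors is thus multiplied by $\tau$.
5. For a uniform subset, $\tau$ is at most of order $b\sqrt{N_m}/m$.

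### 5.1. A corollary

To use only the subset, let $h=\lfloor\alpha m/4\rfloor$, $\ell(m)=m-4h$ and $\mathcal G=\mathcal H_{\ell(m)}$. Produce the $4h$ draws by the resampling scheme, started after $\ell(m)$ points. The draws all lie in the subset, and $\Delta_d(\mathcal H_m)\le\Delta_d(\mathcal H_{\ell(m)})$. Theorems 1 and 2 then give the following replacement for Theorem 3 of Hallgren (2021).

**Corollary 1 (Subset bound).** *With these choices and $q\ge2$, the bound $U_d$ depends on the data only through $K_{mm}$. For every dataset, with probability at least $1-3e^{-\delta}$, centred Nyström kernel PCA satisfies*

$$R_n(\widetilde V_d)-R_n(\hat V_d)\le U_d.$$

*If $\lambda_d\ge3\eta$, then (4) holds with $\ell=\ell(m)\ge(1-\alpha)m$, with probability at least $1-4e^{-\delta}$.*

Here (4) compares $U_d$ with the loss of a slightly smaller subset. For small $\alpha$ the two losses are close at most subset sizes, counted on a logarithmic scale.

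**Proposition 2.** *Fix any order of the data, $0<\alpha\le\frac12$ and $2\le M\le n$. Let $\mathcal E$ be the set of $m\le M$ for which*

$$\Delta_d(\mathcal H_{\ell(m)})>(1+\sqrt\alpha)\,\Delta_d(\mathcal H_m)+\frac b{m^2}.$$

*Then $\sum_{m\in\mathcal E}1/m\le9\sqrt\alpha\,\log M$.*

## 6. Optimality of the bound

Consider the linear kernel on $\mathcal X=\{x\in\mathbb R^{N+2}:\|x\|^2\le2\}$, so that $b=4$. Let $U$ be a function of $x_1,\dots,x_m$ and of independent randomness. Call $U$ *valid* if

$$\mathbb P\big(\Delta_1(\mathcal H_m)\le U\big)\ge0.9$$

whenever $x_1,\dots,x_n$ are i.i.d. from a distribution on $\mathcal X$. The bound of Corollary 1 is valid for $\delta\ge\log30$.

**Theorem 3 (Lower bound).** *There is a numerical constant $c_1>0$ with the following property. Let $m\ge40$, $1\le N\le m$ and $0\le\gamma\le\frac15$. There is a distribution $\mathbb P_0$ on $\mathcal X$ whose covariance has top eigenvalue in $[\frac12,\frac34]$ and first eigengap $\gamma$, such that for every $\xi>0$, all sufficiently large $n$ and every valid $U$, with $\mathbb P_0$-probability at least $0.7$*

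$$\Delta_1(\mathcal H_{\lceil m/2\rceil})\le\xi\qquad\text{and}\qquad U\ge\frac{c_1}{m^2}\left(\sqrt N+N\Big(1\wedge\frac1{m\gamma^2}\Big)\right).$$

Since $N_m\le N+2$ for these data, the last expression is at least a constant multiple of $\Gamma$ for large $n$. Every valid bound must therefore report a value of order $\Gamma$, although the loss is negligible even with half the subset. Both terms of (1) are necessary, and the remainder in (4) has the optimal joint dependence on $m$, $N_m$ and $\gamma$.

The same construction shows that no bound depending only on the population covariance can match Theorem 2. At the end of the appendix we exhibit two distributions with the same covariance and a gap of at least $\frac15$. The loss is of order at least $N/m^2$ under the first and negligible under the second. Such a bound must be of order at least $N/m^2$ for both, whereas $U_1=\mathcal O(\sqrt N/m^2)$ for the second.

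## 7. Application: Choosing the size of the subset

Suppose a subset is accepted when $U_d\le\varepsilon$ for a small tolerance $\varepsilon$. Treat $b,\lambda_d,\gamma>0$ and $\delta,\alpha$ as fixed. By Corollary 1, the probability of accepting a subset with loss above $\varepsilon$ is at most $3e^{-\delta}$. This remains true if several prescribed sizes are tried in turn, provided the $i$th trial uses $\delta+\log(i(i+1))$ in place of $\delta$.

Now let $m$ be at least a large multiple of $\varepsilon^{-2/3}$. By (4) with $\zeta=1$, outside an event of probability $4e^{-\delta}$ the subset is accepted whenever $\Delta_d(\mathcal H_{\ell(m)})\le\varepsilon/4$. Theorem 3 with $N=m$ shows that the exponent $2/3$ cannot be lowered.

The valid bounds of Section 4 accept only when $m$ is of order $1/\varepsilon$. On data for which order $\varepsilon^{-2/3}$ points are enough, the cost of Nyström kernel PCA with certified accuracy thus falls from $n\varepsilon^{-2}$ to $n\varepsilon^{-4/3}$.

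## 8. Conclusion

We have given a confidence bound for centred Nyström kernel PCA that holds for every dataset and is computed from the subset alone. With a small fraction of extra points it becomes a two-sided interval for the loss. Its remainder is optimal in the subset size, the effective dimension and the eigengap.

There are three limitations. First, the improvement is in the order of the bound. The constants are conservative and we report no experiments, so for small $m$ it may be better to apply Markov's inequality to (3). Second, the lower bound concerns $d=1$, a top eigenvalue of order $b$ and a fixed confidence level, and we claim no optimality in $b/\lambda_d$ or $\delta$. Third, the subset bound is shown to track $\Delta_d(\mathcal H_m)$ itself only for most $m$. Whether this is possible for every $m$ without extra points remains open.

## Appendix A. Proofs

We begin with three lemmas.

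**Lemma 1.** *For every subspace $\mathcal G$, the loss $\Delta=\Delta_d(\mathcal G)$ satisfies $\Delta\le T\le\sqrt d\,\tau$ and $\gamma T\le(\gamma+\tau)\Delta$.*

*Proof.* Let $W=C^{1/2}QC^{1/2}$. It has the same non-zero eigenvalues as $QCQ$, so $\|W\|\le\|W\|_{\rm HS}\le\tau$. Likewise $C-W=C^{1/2}PC^{1/2}$ has the same non-zero eigenvalues as $PCP$.

Let $\Pi$ project onto $\phi_1,\dots,\phi_d$, and let $\Pi'$ project onto $d$ leading eigenvectors of $C-W$. Then $T=\operatorname{Tr}(W\Pi)\le\sqrt d\,\tau$ and

$$\Delta=\operatorname{Tr}(C\Pi)-\operatorname{Tr}((C-W)\Pi').$$

Since $\Pi'$ maximizes the last trace among projections of rank $d$, replacing it by $\Pi$ gives $\Delta\le T$.

For the remaining claim assume $\gamma>0$, and let $x=\|(I-\Pi')\Pi\|_{\rm HS}$. The two projections have equal rank, so

$$x^2=\sum_{j\le d}\big(1-\|\Pi'\phi_j\|^2\big)=\sum_{j>d}\|\Pi'\phi_j\|^2.$$

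Hence $\operatorname{Tr}(C(\Pi-\Pi'))\ge\gamma x^2$, and so $\Delta\ge\operatorname{Tr}(W\Pi')+\gamma x^2$. Writing $\Pi=\Pi'\Pi+(I-\Pi')\Pi$ and using the Cauchy–Schwarz inequality,

$$\sqrt T=\|W^{1/2}\Pi\|_{\rm HS}\le\sqrt{\operatorname{Tr}(W\Pi')}+\sqrt\tau\,x\le\sqrt{(1+\tau/\gamma)\,\Delta}.\qquad\blacksquare$$

**Lemma 2.** *For fixed $\mathcal G$ and fixed positive semi-definite $A$, with probability at least $1-e^{-\delta}$*

$$\big|\hat t(A)-\|QCA\|_{\rm HS}\big|\le\|A\|\sqrt{\nu\tau}.$$

*Proof.* Let $Y_i=Qy_i\otimes Ay_i$, $M=\mathbb EY_i=QCA$ and $t=\|M\|_{\rm HS}$. Since $\langle Y_i,Y_r\rangle_{\rm HS}=\langle y_i,Qy_r\rangle\langle Ay_i,Ay_r\rangle$, the average $H$ over the pairs in one block is a U-statistic with mean $t^2$. We have

$$s^2:=\mathbb E\langle Y_1,Y_2\rangle_{\rm HS}^2\le\|A\|^4b^2\,\mathbb E\langle y_1,Qy_2\rangle^2=\|A\|^4b^2\|QCQ\|_{\rm HS}^2\le\|A\|^4b^2\tau^2.$$

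The second moment operator $\mathbb E[Y_1\otimes Y_1]$ has Hilbert–Schmidt norm $s$, and hence operator norm at most $s$. Therefore $\mathbb E\langle Y_1,M\rangle_{\rm HS}^2\le st^2$. With $u=\|A\|^2b\tau/(q-1)$, the variance formula for U-statistics gives

$$\operatorname{Var}H=\frac{4(q-2)\operatorname{Var}\langle Y_1,M\rangle_{\rm HS}+2\operatorname{Var}\langle Y_1,Y_2\rangle_{\rm HS}}{q(q-1)}\le4ut^2+2u^2.$$

If $u=0$ the claim is immediate. Otherwise put $x=\sqrt{40u}=\|A\|\sqrt{\nu\tau}$. If $|\sqrt{H_+}-t|>x$, then

$$|H-t^2|\ge\big|\sqrt{H_+}-t\big|\big(\sqrt{H_+}+t\big)>x\,(x\vee t).$$

By Chebyshev's inequality this has probability at most $4u/x^2+2u^2/x^4=81/800=:p$.

The median is further than $x$ from $t$ only if more than half of the $g$ independent blocks are. By Chernoff's bound this has probability at most $(4p(1-p))^{g/2}$. Since $4p(1-p)<0.364<e^{-1}$ and $g\ge2\delta$, the lemma follows. $\blacksquare$

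**Lemma 3.** *Let $y_1,y_2,\dots$ be independent random differences, and let $Q_t$ project onto the orthogonal complement of $y_1,\dots,y_t$. Then for every integer $u\ge1$*

$$\mathbb E\|Q_{2u}C\|_{\rm HS}^2\le\frac{2b^2N_{u+1}}{u(u+1)}.$$

*Proof.* Let $\bar C=\frac1u\sum_{i=u+1}^{2u}y_i\otimes y_i$. Since $Q_{2u}\bar C=0$, we have $Q_{2u}C=Q_{2u}Q_u(C-\bar C)$. Given $y_1,\dots,y_u$, the operator $Q_u\bar C$ is an average of $u$ i.i.d. terms with mean $Q_uC$. Thus

$$\mathbb E\|Q_{2u}C\|_{\rm HS}^2\le\frac bu\,\mathbb E\|Q_uy_{u+1}\|^2.$$

Let $S_t=\sum_{i\le t}y_i\otimes y_i$. Then $S_{u+1}+bI\preceq2(S_u+bI)$, so

$$Q_u\preceq b(S_u+bI)^{-1}\preceq2b(S_{u+1}+bI)^{-1}.$$

By exchangeability of $y_1,\dots,y_{u+1}$,

$$\mathbb E\|Q_uy_{u+1}\|^2\le\frac{2b}{u+1}\,\mathbb E\operatorname{Tr}\big(S_{u+1}(S_{u+1}+bI)^{-1}\big)\le\frac{2bN_{u+1}}{u+1}.$$

The last step is Jensen's inequality, since $S\mapsto\operatorname{Tr}(S(S+bI)^{-1})$ is concave and $\mathbb ES_{u+1}=(u+1)C$. $\blacksquare$

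**Proof of Proposition 1.** Take the linear kernel on the unit ball of $\ell^2$. Let $X=\sum_{j\ge1}2^{-j}\xi_je_j$, where the $\xi_j$ are i.i.d. with a continuous symmetric density supported on $[-1,1]$. The mean is zero, and the covariance has a simple top eigenvalue with eigenvector $e_1$.

Coordinates $2,\dots,m+1$ of the first $m$ points almost surely form an invertible matrix, so $e_1\notin\mathcal H_m$. By the law of large numbers, both the centred and the uncentred empirical covariance converge in norm to the population covariance. Hence $\Delta_1(\mathcal H_m)$ almost surely converges to a strictly positive limit.

Write $K_{mm}=ZZ^T+R$, where the $m\times m$ matrix $Z$ holds the first $m$ coordinates of the points. Then $Z$ has a density and is independent of $R$. The discriminant of the characteristic polynomial of $ZZ^T+R$ is a polynomial in $Z$. It does not vanish at $Z=t\operatorname{diag}(1,\dots,m)$ for large $t$, so $\hat\lambda_1^m>\hat\lambda_2^m$ almost surely. As $D\to0$, the right side of (2) almost surely tends to zero. $\blacksquare$

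**Proof of Theorem 1.** We condition on $\mathcal G$. We have $\mathbb E\|\hat C-C\|_{\rm HS}\le b/\sqrt h$. Changing one $y_i$ changes $\hat C$ by at most $\sqrt2\,b/h$ in Hilbert–Schmidt norm, because

$$\|y\otimes y-y'\otimes y'\|_{\rm HS}^2=\|y\|^4+\|y'\|^4-2\langle y,y'\rangle^2\le2b^2.$$

By the bounded differences inequality (McDiarmid, 1989), with probability at least $1-e^{-\delta}$

$$\|\hat C-C\|_{\rm HS}\le\eta.\tag{5}$$

Apply Lemma 2 to $I$. If $\underline\lambda>0$, apply it also to $\hat A$, conditionally on $y_1,\dots,y_h$. We work on the intersection of these events with (5), which has probability at least $1-3e^{-\delta}$.

From $|\hat t(I)-\tau|\le\sqrt{\nu\tau}\le(\nu+\tau)/2$ we obtain

$$\tau\le\bar\tau\le3\tau+2\nu.\tag{6}$$

Lemma 1 gives $\Delta_d(\mathcal G)\le\sqrt d\,\bar\tau$, which settles the case $\underline\lambda\le0$.

Now let $\underline\lambda>0$. By (5) and Weyl's inequality, $|\lambda_j-\hat\lambda_j|\le\eta$ for all $j$. Hence $\lambda_d\ge\underline\lambda$ and $\gamma\ge\underline\gamma$. Let $A=\sum_{j\le d}\lambda_j^{-1/2}\phi_j\otimes\phi_j$, so that $\|QCA\|_{\rm HS}=\sqrt T$. We claim that

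$$\|A-\hat A\|\le\theta/\sqrt{\underline\lambda}.\tag{7}$$

Both operators lie between $0$ and $\underline\lambda^{-1/2}I$, which proves (7) when $\underline\gamma\le\eta$. Suppose instead that $\underline\gamma>\eta$, and let $a_j$ and $\hat a_k$ be the eigenvalues of $A$ and $\hat A$ on $\phi_j$ and $\hat\phi_k$. Then

$$|a_j-\hat a_k|\le\frac{|\lambda_j-\hat\lambda_k|}{\underline\gamma\sqrt{\underline\lambda}}\qquad\text{for all }j,k,$$

as one checks in three cases.

- If $j,k\le d$, both $\lambda_j$ and $\hat\lambda_k$ are at least $\underline\lambda$. On $[\underline\lambda,\infty)$ the function $x^{-1/2}$ has Lipschitz constant $\frac12\underline\lambda^{-3/2}$, and $\underline\gamma\le\underline\lambda$.
- If exactly one index exceeds $d$, the left side is at most $\underline\lambda^{-1/2}$, and $|\lambda_j-\hat\lambda_k|\ge\hat\lambda_d-\hat\lambda_{d+1}-\eta\ge\underline\gamma$.
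- If both indices exceed $d$, the left side is zero.

It follows that

$$\|A-\hat A\|_{\rm HS}^2=\sum_{j,k}(a_j-\hat a_k)^2\langle\phi_j,\hat\phi_k\rangle^2\le\frac{\sum_{j,k}(\lambda_j-\hat\lambda_k)^2\langle\phi_j,\hat\phi_k\rangle^2}{\underline\gamma^2\underline\lambda}=\frac{\|C-\hat C\|_{\rm HS}^2}{\underline\gamma^2\underline\lambda},$$

and (5) gives (7).

By Lemma 2, (6) and (7),

$$\big|\hat t(\hat A)-\sqrt T\big|\le\|\hat A\|\sqrt{\nu\tau}+\|QC\|_{\rm HS}\|\hat A-A\|\le\rho.\tag{8}$$

Finally, Lemma 1 gives $\frac{\underline\gamma}{\underline\gamma+\bar\tau}\,T\le\Delta_d(\mathcal G)\le T$. Inserting (8) completes the proof. $\blacksquare$

**Proof of Theorem 2.** We first bound $\tau$. Since $\ell\ge4h\ge8g\ge8\lceil\delta\rceil$, the integer $u=\lfloor\ell/(4\lceil\delta\rceil)\rfloor$ satisfies $m/(32\delta)\le u\le m-1$.

For the analysis only, run a separate copy of the resampling scheme from the start of the order. It yields $\lceil\delta\rceil$ independent groups of $2u$ independent random differences, all lying in $\mathcal H_\ell$. For each group $\tau\le\|Q_{2u}C\|_{\rm HS}$. By Lemma 3 and Markov's inequality, a group has $\|Q_{2u}C\|_{\rm HS}^2>2e\,b^2N_m/u^2$ with probability at most $1/e$. Hence with probability at least $1-e^{-\delta}$

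$$\tau\le75\,\delta\,b\sqrt{N_m}/m.\tag{9}$$

We work on the intersection of (9) with the event in the proof of Theorem 1. Put $\omega=\delta/\alpha$. We have $h\ge\alpha m/8$, $g\le4\delta$ and $q-1\ge h/(3g)$. Also $\lambda_d\ge3\eta\ge b/m$, so $\frac12\le N_m\le m$. Together with (6) and (9) this gives

$$\nu\lesssim\frac{\omega b}m,\qquad\bar\tau\lesssim\frac{\omega b\sqrt{N_m}}m,\qquad\eta\vee\bar\tau\lesssim\frac{\omega b}{\sqrt m}.\tag{10}$$

Moreover $\underline\lambda\ge\lambda_d-2\eta\ge\lambda_d/3>0$ and $\underline\gamma\ge\gamma-4\eta$.

Let $a=\underline\gamma/(\underline\gamma+\bar\tau)$. If $\gamma\ge8(\eta\vee\bar\tau)$, then $\underline\gamma\ge\gamma/2$, so both $\theta$ and $1-a$ are at most $2(\eta\vee\bar\tau)/\gamma$. Both are always at most $1$. In either case

$$\theta\vee(1-a)\lesssim\omega\Big(1\wedge\frac b{\gamma\sqrt m}\Big).\tag{11}$$

By (8), $(\hat t(\hat A)-\rho)_+\le\sqrt T\le\bar\tau/\sqrt{\lambda_d}$. Since $1-\sqrt a\le1-a$,

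$$0\le\sqrt{U_d}-\sqrt{L_d}\le2\rho+(1-a)\sqrt T\lesssim\frac{\sqrt{\nu\bar\tau}+(\theta+1-a)\,\bar\tau}{\sqrt{\lambda_d}}.$$

Squaring and inserting (10) and (11) gives $(\sqrt{U_d}-\sqrt{L_d})^2\le c_0\omega^4\Gamma$. As $L_d\le\Delta_d(\mathcal H_\ell)$, inequality (4) follows from $(x+y)^2\le(1+\zeta)x^2+(1+\zeta^{-1})y^2$. $\blacksquare$

**Proof of Proposition 2.** The function $F(t)=\log(\Delta_d(\mathcal H_t)+b/M^2)$ is non-increasing, and $F(1)-F(M)\le\log(1+M^2)\le3\log M$. For $m\in\mathcal E$,

$$F(\ell(m))-F(m)\ge\log(1+\sqrt\alpha)\ge\sqrt\alpha\,\log2.$$

The increment $F(t-1)-F(t)$ is part of $F(\ell(m))-F(m)$ only if $t\le m\le(t-1)/(1-\alpha)$. The sum of $1/m$ over this range is at most $-\log(1-\alpha)\le2\alpha$. Therefore

$$\sqrt\alpha\,\log2\sum_{m\in\mathcal E}\frac1m\le\sum_{m\le M}\frac{F(\ell(m))-F(m)}m\le6\alpha\log M,$$

and $6/\log2<9$. $\blacksquare$

**Proof of Theorem 3.** Let $f,e_0,e_1,\dots,e_N$ be an orthonormal basis of $\mathbb R^{N+2}$. Put $p=1/(20m)$ and $w_1=1/(20\sqrt m)$, so that $Np\le\frac1{20}$ and $\sqrt N\,p\le w_1$.

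Take parameters $s,s'\ge\frac12$ with $s+s'\le\frac54$, $w\in\{0,w_1\}$ and $\beta\in[-1,1]^N$. Let $X$ be an independent uniform sign times a vector with the following law.

| Value | $e_0\pm e_j$ $(1\le j\le N)$ | $e_0\pm f$ | $e_0$ | $f$ | $0$ |
|---|---|---|---|---|---|
| Probability | $\frac p2(1\pm\beta_j)$ | $\frac18\pm\frac w2$ | $s-\frac14-Np$ | $s'-\frac14$ | $\frac54-s-s'$ |

The mean is zero. Up to symmetry, the non-zero entries of the covariance $\Sigma$ are

$$\Sigma_{00}=s,\quad\Sigma_{ff}=s',\quad\Sigma_{0f}=w,\quad\Sigma_{0j}=p\beta_j,\quad\Sigma_{jj}=p.$$

In particular $\lambda_1(\Sigma)\le\frac34+2w_1\le1$. Let $\Delta^\infty(\mathcal G)$ denote $\Delta_1(\mathcal G)$ computed with $\Sigma$ in place of $C$.

*A lower bound on the loss.* Let $J$ be the set of $j\ge1$ such that the first $m$ points all have $j$th coordinate zero. Since $\mathbb E[N-|J|]\le Nmp=N/20$, we have $|J|\ge N/2$ with probability at least $0.9$.

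The space $\mathcal H_m$ lies in $\{e_j:j\in J\}^\perp$. Let $\mu$ be the top eigenvalue of the compression of $\Sigma$ to the latter space, and let $\psi$ be a corresponding unit eigenvector. Then $\frac12\le\mu\le1$ and

$$\Sigma\psi=\mu\psi+p\psi_0\sum_{j\in J}\beta_je_j.$$

Since $\|\Sigma\psi\|^2\le\lambda_1(\Sigma)\,\mu$, we obtain

$$\Delta^\infty(\mathcal H_m)\ge\lambda_1(\Sigma)-\mu\ge p^2\psi_0^2\sum_{j\in J}\beta_j^2.\tag{12}$$

For $j\ge1$ outside $J$ we have $\psi_j=p\beta_j\psi_0/(\mu-p)$. Thus $\sum_{j\ge1}\psi_j^2\le16Np^2\psi_0^2\le\psi_0^2$, and

$$1\le2\psi_0^2+\psi_f^2.\tag{13}$$

*First construction.* Take $s=\frac12+\gamma$, $s'=\frac12$ and $w=0$. Let $\mathbb P_0$ have $\beta=0$, so that $e_0$ is a top eigenvector and the gap is $\gamma$. The alternatives have $\beta\in\{\pm N^{-1/4}\}^N$.

Under an alternative, $f$ is an eigenvector with eigenvalue $s'\le s$, so we may choose $\psi$ with $\psi_f=0$. By (12) and (13), with probability at least $0.9$

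$$\Delta^\infty(\mathcal H_m)\ge a_1:=\frac{\sqrt N}{1600\,m^2}.$$

Let $\beta$ and $\beta'$ be independent and uniform over the alternatives. For the first $m$ points, the $\chi^2$-divergence of the uniform mixture of alternatives from $\mathbb P_0$ satisfies

$$1+\chi^2=\mathbb E\big(1+p\langle\beta,\beta'\rangle\big)^m\le\cosh\big(mp/\sqrt N\big)^N\le e^{1/800}.$$

*Second construction.* Take $s=\frac12$ and all $\beta_j=1$. The block of $\Sigma$ on $e_0,\dots,e_N$ has top eigenvalue $\mu_0\in[\frac12,\frac12+w_1]$. Set $s'=\mu_0+\gamma\le\frac34$. Let $\mathbb P_0$ have $w=0$, so that $f$ is a top eigenvector and the gap is $\gamma$. The single alternative has $w=w_1$, and

$$1+\chi^2=(1+4w_1^2)^m\le e^{1/100}.$$

Under the alternative $\Sigma$ has non-negative entries, so we may choose $\psi$ with non-negative coordinates. Also $\mu\le s'+w_1\le\frac12+\gamma+2w_1$. The $e_0$-coordinate of the eigenvalue equation gives $(\mu-\frac12)\psi_0\ge w_1\psi_f$, whence $\psi_f\le(2+20\gamma\sqrt m)\psi_0$. By (13), $1\le486\,(1\vee m\gamma^2)\,\psi_0^2$. By (12), with probability at least $0.9$

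$$\Delta^\infty(\mathcal H_m)\ge a_2:=\frac{N}{800\cdot486\,m^2}\Big(1\wedge\frac1{m\gamma^2}\Big).$$

*Completing the proof.* Use the construction that attains $a=a_1\vee a_2$. For every subspace, $|\Delta_1(\mathcal G)-\Delta^\infty(\mathcal G)|\le2\|C-\Sigma\|$. For large $n$ the right side is at most $\xi\wedge(a/2)$ with probability at least $0.99$, under each of the finitely many distributions involved.

If $U$ is valid, then under every alternative $U\ge a/2$ with probability at least $1-0.1-0.1-0.01=0.79$. For the first $m$ points, the total variation distance between the mixture of alternatives and $\mathbb P_0$ is at most $\frac12\sqrt{\chi^2}<0.06$. Hence $\mathbb P_0(U\ge a/2)\ge0.73$.

Under $\mathbb P_0$, each point equals the named top eigenvector up to sign with probability at least $\frac15$. So $\Delta^\infty(\mathcal H_{\lceil m/2\rceil})=0$ with probability at least $1-0.8^{20}>0.98$, and $\Delta_1(\mathcal H_{\lceil m/2\rceil})\le\xi$ with probability at least $0.97$. Both conclusions therefore hold together with probability at least $0.7$. Since $a/2\ge(a_1+a_2)/4$, the theorem follows. $\blacksquare$

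*The example of Section 6.* Take the first construction with $\gamma=\frac15$, but with all $\beta_j=1$. Its gap is at least $\frac15$, and (12) and (13) give $\Delta^\infty(\mathcal H_m)\ge N/(1600m^2)$ with probability at least $0.9$.

For the second distribution, place mass $\sigma/4$ on each of $\pm\sqrt2\,v$, where $(\sigma,v)$ runs over the eigenpairs in an orthonormal eigenbasis of this $\Sigma$. Place the remaining mass at $0$, which is possible since $\operatorname{Tr}\Sigma\le2$. The covariance is again $\Sigma$, and $\Delta^\infty(\mathcal H_\ell)=0$ with probability at least $1-(3/4)^\ell$.
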